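\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Parameter-free variance bounds and the Gaussian law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric Stein operators attach to a family of densities with monotone score an upper bound on the variance of $h(X)$. This bound is a weighted mean of $h'(X)^2$ and is attained at the score. We ask when the weight is free of the parameter. For smooth positive families on a fixed interval, we prove that this happens only for the Gaussian location family, up to changes of variable and of parameter. The parameter may range over an arbitrarily short interval, but constancy of the weight to finite order at one parameter value is not enough. On the nonnegative integers, under the extra assumption that the family degenerates to a point mass at zero, the answer is the Poisson family. We also obtain a converse to Carlen's theorem with no curvature assumption: a logarithmic Sobolev inequality on an interval, with smooth positive density and weight, has at most countably many normalized extremals, unless it is the Gaussian inequality in another coordinate. Both Gaussian characterizations follow from a Borg-type theorem for the logarithmic Schr\"odinger equation, which we prove by means of nonlinear Weyl functions.
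\end{abstract}

\noindent\emph{AMS subject classifications}: Primary 62E10; Secondary 60E15, 34B20

\noindent\emph{Keywords}: Chernoff inequality; Gaussian characterization; logarithmic Sobolev inequality; Stein operator; Weyl function.

\section{Introduction}

Let $g(\cdot;\theta)$ be a one-parameter family of densities on an interval, with score $\varphi_\theta=\partial_\theta\log g$, and let $X\sim g(\cdot;\theta)$. In the parametric approach to Stein's method of Ley and Swan \cite{LS}, one trades a derivative in the parameter for a derivative in the variable by writing $\partial_\theta g=\partial_x(\tilde fg)$. If the score is strictly monotone, the \emph{exchanging function} $\tilde f$ yields the bound
\begin{equation}\label{eq:LS}
\Var_\theta[h(X)]\le\E_\theta\left[w_\theta(X)h'(X)^2\right],\qquad w_\theta=-\tilde f(\cdot;\theta)/\varphi_\theta',
\end{equation}
with equality for $h=\varphi_\theta$; see \cite[Theorem 3.1]{LS}. Bounds of this kind go back to Chernoff \cite{Ch}, Cacoullos \cite{Cac} and Klaassen \cite{Kl}, and are further developed in \cite{ERS,GS}.

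For a Gamma law with rate $\theta$ the weight is $x/\theta$. For a location family $e^{-V(x-\theta)}$ it is $1/V''(x-\theta)$. For the family $\mathcal N(\theta,1)$ it is $1$, and the parameter has disappeared. This has a statistical meaning. When the weight $w$ is free of $\theta$, the delta-method quantity $w(X)h'(X)^2$ can be computed from the observation. It never underestimates $\Var_\theta[h(X)]$ on average, whatever $h$ and $\theta$, and it is unbiased at $\theta$ when $h=\varphi_\theta$. Which families have this property?

Among location families the answer is immediate. For general families the condition is a nonlinear partial differential equation for $g$, with no information on the tails. The classical characterizations of the Gaussian and Poisson laws by Chernoff-type inequalities \cite{BU,CL} do not apply, because they require a prescribed function, usually a linear one, to be extremal. Here the extremal function is unknown and may change shape with $\theta$. To our knowledge the question has not been considered; see \cite{Ley} for a survey of Gaussian characterizations based on the score.

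\begin{remark}
The question is closely related to one about logarithmic Sobolev inequalities. Carlen \cite{Car} showed that the extremals of Gross's Gaussian inequality \cite{Gr} are the exponentials, which form a continuum. Converse statements are known under a curvature bound: if the Bakry--\'Emery curvature is at least $K>0$ and the resulting inequality has a nonconstant extremal, then a Gaussian factor splits off \cite{AMTU,OT}. We obtain a converse in dimension one which assumes nothing about curvature and counts the extremals instead.
\end{remark}

In this paper we show (Section \ref{sec:var}) that, for smooth positive families, the weight in \eqref{eq:LS} is free of $\theta$ only if a fixed transform of $X$ is Gaussian with unit variance. We show that this cannot be detected by finitely many derivatives in $\theta$, and we give a Poisson counterpart under an additional boundary assumption. We then state (Section \ref{sec:lsi}) the underlying rigidity theorem and its consequence for logarithmic Sobolev inequalities. The proofs are collected in Section \ref{sec:proofs}.

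\section{Parameter-free variance bounds}\label{sec:var}

Throughout, $\Theta$ is a nonempty open interval, ``smooth'' means $C^\infty$, and a prime denotes a derivative in the space variable. We write $F(\cdot;\theta)$ for the distribution function of $g(\cdot;\theta)$.

\subsection{The continuous case}

Let $S=(a,b)$ with $-\infty\le a<b\le\infty$.

\begin{definition}
A family of probability densities $g(\cdot;\theta)$, $\theta\in\Theta$, on $S$ is \emph{regular} if $g$ is smooth and positive on $S\times\Theta$ and if, locally uniformly in $\theta$, $|\partial_\theta g|$ is bounded by an integrable function of $x$. If moreover $\varphi_\theta'(x)$ never vanishes, its \emph{weight} is
\[
w_\theta(x)=-\frac{\partial_\theta F(x;\theta)}{g(x;\theta)\varphi_\theta'(x)}.
\]
\end{definition}

This is the weight of \eqref{eq:LS}. It is smooth, and it is positive because the score is centered and strictly monotone. Our main result is the following.

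\begin{theorem}[Gaussian characterization]\label{th:gauss}
Let $g$ be a regular family for which $\varphi_\theta'$ never vanishes. The following assertions are equivalent.
\begin{enumerate}[(1)]
\item The weight $w_\theta=w$ does not depend on $\theta\in\Theta$.
\item There exist an increasing diffeomorphism $T:S\to\R$ and a smooth function $m$ on $\Theta$ such that $T(X)\sim\mathcal N(m(\theta),1)$ whenever $X\sim g(\cdot;\theta)$.
\end{enumerate}
In this case $w=1/(T')^2$.
\end{theorem}

The conclusion does not depend on the way in which the bound was constructed, and monotonicity of the score need not be assumed.

\begin{corollary}\label{cor}
Let $g$ be a regular family with $0<\Var_\theta[\varphi_\theta(X)]<\infty$ for all $\theta$. Suppose that a smooth function $w>0$ satisfies
\[
\Var_\theta[h(X)]\le\E_\theta\left[w(X)h'(X)^2\right]\qquad\text{for all }h\in C^1(S),\ \theta\in\Theta,
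\]
with equality for $h=\varphi_\theta$. Then assertion (2) of Theorem \ref{th:gauss} holds.
\end{corollary}

Take for instance $T(x)=x/\sigma$, $T(x)=(\log x)/\sigma$ and $T(x)=\sinh^{-1}(x)/\sigma$. We get one example in each of the location, scale and skewness classes of \cite{LS}: the normal, lognormal and Johnson $S_U$ families, with weights $\sigma^2$, $\sigma^2x^2$ and $\sigma^2(1+x^2)$. The Gamma family shows that one cannot allow a factor depending on $\theta$ in assertion (1).

One might try to prove Theorem \ref{th:gauss} by differentiating $w_\theta$ a few times at a single parameter value. This cannot work.

\begin{proposition}\label{prop:finite}
For every $n\ge1$ there is a regular family on $\R$, defined for $\theta$ near $0$, such that $\varphi_\theta'>0$ and $\sup_x|w_\theta(x)-1|=O(|\theta|^n)$, and such that $g(\cdot;0)$ is not Gaussian.
\end{proposition}

\subsection{The discrete case}

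Let $g(\cdot;\theta)$ have support $\{0,\dots,N\}$, with $1\le N\le\infty$ fixed. Assume that $g$ is smooth in $\theta$, that $|\partial_\theta g|$ is bounded by a summable function locally uniformly in $\theta$, and that $D^-\varphi_\theta(x):=\varphi_\theta(x)-\varphi_\theta(x-1)>0$ for $1\le x\le N$. The counterpart of \eqref{eq:LS} is (see \cite{Kl,ERS})
\[
\Var_\theta[h(X)]\le\E_\theta\left[w_\theta(X)(D^-h(X))^2\right],\qquad
w_\theta(x)=-\frac{\partial_\theta F(x-1;\theta)}{g(x;\theta)D^-\varphi_\theta(x)},
\]
with $w_\theta(0)=0$.

\begin{theorem}[Poisson characterization]\label{th:poisson}
Assume in addition that $g(0;\theta)\to1$ as $\theta\downarrow\inf\Theta$. Then $w_\theta$ is free of $\theta$ if and only if $N=\infty$ and every $g(\cdot;\theta)$ is a Poisson law. In this case $w(x)=x$.
\end{theorem}

The additional assumption holds for the full Poisson, binomial and geometric families, and it makes the proof elementary. We do not know whether it can be removed.

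\section{Rigidity and logarithmic Sobolev inequalities}\label{sec:lsi}

If $w_\theta\equiv1$, then all the functions $u=\frac12\log g(\cdot;\theta)$ turn out to solve one and the same equation
\begin{equation}\label{eq:E}
u''+u'^2+u=c(x),
\end{equation}
where $c$ is a smooth real function on $S$ about which nothing else is known. For $\psi=e^u$ this is the logarithmic Schr\"odinger equation $-\psi''+c\psi=\psi\log\psi$. We use the Wronskian notation $[u,v]=e^{u+v}(u-v)'$.

\begin{definition}
A set $\mathcal U$ of real solutions of \eqref{eq:E} on $S$ is a \emph{chain} if
\begin{enumerate}[(i)]
\item $\int_Se^{2u}dx=1$ for all $u\in\mathcal U$;
\item $(u-v)'$ has no zero when $u,v\in\mathcal U$ are distinct;
\item $[u,v]$ tends to $0$ at $a$ and at $b$ for all $u,v\in\mathcal U$.
\end{enumerate}
\end{definition}

\begin{theorem}[Rigidity]\label{th:rigid}
If \eqref{eq:E} admits an uncountable chain, then $S=\R$ and $c$ is constant. Moreover, for every real solution $u$ on $\R$ with $\int e^{2u}dx=1$, the function $e^{2u}$ is a Gaussian density of variance one.
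\end{theorem}

\begin{remark}
For periodic $c$ there is a positive square-integrable solution $\psi$ \cite{SS}, which can be normalized by adding a constant to $c$. Its translates show that infinitely many normalized solutions do not by themselves force $c$ to be constant.
\end{remark}

Now let $X$ have a smooth positive density $g$ on $S$, and let $w>0$ be smooth. Write $\Ent[Y]=\E[Y\log Y]-\E[Y]\log\E[Y]$, and suppose that
\begin{equation}\label{eq:lsi}
\Ent\left[f(X)^2\right]\le2\,\E\left[w(X)f'(X)^2\right]
\end{equation}
for all locally absolutely continuous $f\in L^2(g)$. A \emph{normalized extremal} is an $f\ge0$ with $\E[f(X)^2]=1$ for which the two sides are finite and equal.

\begin{theorem}[Converse to Carlen's theorem]\label{th:lsi}
Inequality \eqref{eq:lsi} has uncountably many normalized extremals if and only if $T(X)\sim\mathcal N(0,1)$ for some primitive $T$ of $w^{-1/2}$.
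\end{theorem}

Take $w$ constant. The theorem then says that a smooth positive non-Gaussian density with a finite logarithmic Sobolev constant has at most countably many normalized extremals.

\section{Proofs}\label{sec:proofs}

We model the proof of Theorem \ref{th:rigid} on the proof of Borg's theorem \cite{Bo} for linear Schr\"odinger operators by reflectionless Weyl functions; see \cite{CGHL}. Our equation has no spectral parameter, and its role is taken by the complexified initial value $z=u(x)$. The continuation argument of Lemma \ref{lem:bdry}(b) is inspired by Biane's study of free convolution \cite{Bi}.

Let $\HH$ be the open upper half-plane. A \emph{Pick function} is a holomorphic function on $\HH$ with nonnegative imaginary part. We use two consequences of the Nevanlinna representation \cite{Do}. The measures $\im M(s+i\varepsilon)ds$ of a Pick function $M$ converge vaguely as $\varepsilon\downarrow0$, and their limit determines $M$ up to a real affine function. We also use Osgood's uniqueness theorem in the following form: if $p>0$ is smooth, a nonnegative solution of $(py')'=-py\log y$ with $y=y'=0$ at some point vanishes identically. Square roots are principal.

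\subsection{Nonlinear Weyl functions}

In this subsection we fix a real solution $r$ of \eqref{eq:E} on $S$ such that $p=e^{2r}$ has integral one. We set $D_x=\C\setminus[r(x),\infty)$.

\begin{lemma}\label{lem:weyl}
Let $x\in S$.
\begin{enumerate}[(a)]
\item For $z\le r(x)$ there is at most one real solution $u$ of \eqref{eq:E} on $[x,b)$ such that $u(x)=z$, $u<r$ on $(x,b)$ and $[u,r]\to0$ at $b$. For $z<r(x)$ there is exactly one, denoted $U_x(\cdot;z)$.
\item $U_x(\cdot;z)$ extends holomorphically to $z\in D_x$ as a solution on $[x,b)$. If $M_x(z)=U_x'(x;z)$, then $M_x$ and $M_x+\partial_zM_x$ are Pick functions, and $M_x(z)$ is locally bounded on $S\times\HH$.
\item $U_x'(t;z)=M_t(U_x(t;z))$ for $t\ge x$ and $z\in D_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=u-r$ and $y=e^v$. Then \eqref{eq:E} becomes $(py')'=-pvy$, and $[u,r]=py'$.

\emph{Uniqueness.} Let $y_1,y_2$ be two solutions as in (a), with $y_2'(x)>y_1'(x)$. Let $(x,t_*)$ be the maximal interval on which $d=y_2-y_1>0$, and put $\xi=1-y_2$. Let $q_1<q_2$ be the slopes of the strictly convex function $y\log y$ over $[y_1,y_2]$ and $[y_2,1]$. The function $W=p(d'\xi-d\xi')$ satisfies $W(x)\ge0$ and $W'=p(q_2-q_1)d\xi>0$ on $(x,t_*)$. But $W(t_*)\le0$ if $t_*<b$, and $W\to0$ at $b$ if $t_*=b$. This is a contradiction.

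\emph{A truncated problem.} We shift $z$ by $r(x)$, so that $v(x)=z$ and $z\in D=\C\setminus[0,\infty)$. Let $\mathcal P$ be the cone of functions holomorphic on $D$ which are Pick and are nonpositive on $(-\infty,0)$. If $f\in\mathcal P$ is not zero, then $\sqrt{-f}$ has positive real part on $D$. By Schwarz's lemma,
\begin{equation}\label{eq:harnack}
\sup_K|f|\le C_K|f(-1)|\qquad\text{for $f\in\mathcal P$ and $K\subset D$ compact.}
\end{equation}
Fix $\beta\in(x,b)$ and let $v_0(t;z)=z$. Suppose that $v_n(t;z)$ is continuous, with $v_n(t;z)-z$ in $\mathcal P$ for each $t\in[x,\beta]$. Solve $(pY')'=-pv_nY$ with $Y(\beta)=1$ and $Y'(\beta)=0$. Then
\begin{equation}\label{eq:green}
(p\overline YY')(t)=\int_t^\beta p\left(v_n|Y|^2-|Y'|^2\right).
\end{equation}
For $t<\beta$ the right side lies in $\HH$ if $z\in\HH$, and is negative if $z<0$. Hence $Y$ has no zero and $Y'/Y\in\mathcal P$. We define $v_{n+1}=z+\int_x^tY'/Y$. With $y_n=e^{v_n}$ we have
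\begin{equation}\label{eq:iter}
(py_{n+1}')(t)=\int_t^\beta pv_ny_{n+1},\qquad(pv_{n+1}')(t)=\int_t^\beta p\left(v_{n+1}'^2+v_n\right).
\end{equation}

Let $z<0$. Since $v_1\le v_0$, Sturm comparison gives $v_{n+1}\le v_n$ for all $n$. Thus $|v_n|y_{n+1}\le|v_n|y_n\le1$. By \eqref{eq:iter}, $y_n$ converges in $C^1[x,\beta]$ to a function $y\ge0$ with
\begin{equation}\label{eq:lim}
y(x)=e^z,\qquad(py')(t)=\int_t^\beta py\log y,\qquad-\int_t^bp\le(py')(t)\le0.
\end{equation}
At a zero of $y$ we would also have $y'=0$, so $y>0$ by Osgood's theorem. In particular $v_n'(t;-1)$ is bounded uniformly in $n$ and $t$. By \eqref{eq:harnack} and Vitali's theorem, $v_n'(t;z)$ converges for all $z\in D$, boundedly on compact sets. Passing to the limit in the second identity of \eqref{eq:iter}, we get a solution $v^\beta(\cdot;z)$ on $[x,\beta]$. Its derivative in $t$ belongs to $\mathcal P$ and vanishes at $t=\beta$.

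Let $A(z)=(v^\beta)'(x;z)$ and $Z=\partial_ze^{v^\beta}$. Then $(pZ')'=-p(v^\beta+1)Z$ and $Z'(\beta)=0$. As in \eqref{eq:green}, $\im(\overline ZZ')(x)\ge0$ for $z\in\HH$. Since $Z(x)=e^z$ and $Z'(x)=e^z(A+\partial_zA)$, the function $A+\partial_zA$ is Pick.

\emph{The limit $\beta\to b$.} For $z<0$, \eqref{eq:lim} shows that the functions $e^{v^\beta}$ are relatively compact in $C^1_{\rm loc}[x,b)$. Every limit point satisfies \eqref{eq:lim} with $\beta=b$ and is positive by Osgood's theorem. This proves existence in (a), and by uniqueness the whole family converges. Using \eqref{eq:harnack} and Vitali's theorem again, we obtain the holomorphic extension and both Pick properties. Local boundedness follows from \eqref{eq:harnack} and $|v'(x;-1)|\le e/p(x)$.

Finally, (c) holds for real $z<r(x)$ by uniqueness. Since $U_x(t;\cdot)$ maps $D_x$ into $D_t$, it holds on $D_x$ by the identity theorem.
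\end{proof}

The relation $u'=M_t(u)$ thus propagates to the right. It also propagates to the left for as long as $u$ stays in $\HH$.

\begin{lemma}\label{lem:back}
Let $x<x_1$ belong to $S$.
\begin{enumerate}[(a)]
\item If a solution $u:[x,x_1]\to\HH$ of \eqref{eq:E} satisfies $u'(x_1)=M_{x_1}(u(x_1))$, then $u'(x)=M_x(u(x))$.
\item Let $u(\cdot;\zeta)$ be pairwise distinct solutions on $[x,x_1]$, holomorphic in $\zeta$ near $\zeta_1$, with $u'(x_1;\zeta)=M_{x_1}(u(x_1;\zeta))$. Suppose that $\im u'(\cdot;\zeta_1)>0$ on $[x,x_1]$, that $H=u(x;\cdot)$ is not constant, and that $H(\zeta_1)$ is real. Then $H$ is invertible near $\zeta_1$, and $u'(x;H^{-1}(z))=M_x(z)$ for $z\in\HH$ near $H(\zeta_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $J=\{t\in[x,x_1]:u'(t)=M_t(u(t))\}$ and $t_0=\inf J$. Choose a closed disc in $\HH$ with center $u(t_0)$ and radius $3\rho$, and let $K$ bound $|M_t|$ on it for $t\in[x,x_1]$. Take $x\le t\le t_0\le t_1$, with $t_1\in J$, so close together that $K(t_1-t)<\rho$ and $|u(t_1)-u(t_0)|<\rho$. By Lemma \ref{lem:weyl}(c),
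\[
|U_t(t_1;z)-z|<\rho\qquad\text{for }|z-u(t_0)|\le2\rho.
\]
Rouch\'e's theorem gives a $z$ with $U_t(t_1;z)=u(t_1)$. The solutions $U_t(\cdot;z)$ and $u$ have the same Cauchy data at $t_1$, so they coincide and $t\in J$. It follows that $t_0=x$ and $x\in J$.

(b) If $\zeta$ is near $\zeta_1$ and $H(\zeta)\in\HH$, then $\im u(\cdot;\zeta)$ is increasing and hence positive. By (a), $u'(x;\zeta)=M_x(H(\zeta))$. So $H(\zeta)$ determines the solution, and therefore $\zeta$. A nonconstant holomorphic function which, near $\zeta_1$, takes each value in $\HH$ at most once cannot have a critical point at $\zeta_1$, since $H(\zeta_1)$ is real. The claim follows.
\end{proof}

\begin{lemma}\label{lem:bdry}
Let $x\in S$ and $M=M_x$.
\begin{enumerate}[(a)]
\item For $\varepsilon>0$ the function $s\mapsto e^s\im M(s+i\varepsilon)$ is nondecreasing. On bounded subsets of $\HH$, $\im M$ is bounded and $\re M$ is bounded below.
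\item If $z_n\in\HH$, $z_n\to s\in\R$ and $M(z_n)\to q\in\HH$, then $M$ continues holomorphically from $\HH$ to a neighborhood of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first assertion is the inequality $\im(M+\partial_zM)\ge0$. It gives
\[
\im M(s+i\varepsilon)\le e\int_s^{s+1}\im M(\sigma+i\varepsilon)\,d\sigma,
\]
and the right side is bounded for $s+i\varepsilon$ in a bounded set. Also $\partial_\varepsilon\re M=-\im\partial_zM\le\im M$. Integrating downwards from a fixed height gives the lower bound on $\re M$.

(b) Choose $x_1>x$ so that the solution $u$ with Cauchy data $(s,q)$ at $x$ exists on $[x,x_1]$ and has $\im u'>0$ there. Then $\zeta_1=u(x_1)\in\HH$. By continuous dependence, $U_x(x_1;z_n)\to\zeta_1$ and $u'(x_1)=M_{x_1}(\zeta_1)$. Apply Lemma \ref{lem:back}(b) to the solutions with data $(\zeta,M_{x_1}(\zeta))$ at $x_1$. Here $H$ is not constant, because $H(U_x(x_1;z_n))=z_n$.
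\end{proof}

\subsection{Proof of the rigidity theorem}

Let $\mathcal U$ be an uncountable chain. It is totally ordered by setting $u\prec v$ when $u'<v'$. By (i) and (ii), two distinct members agree at exactly one point. No three members agree at the same point, by Lemma \ref{lem:weyl}(a) with the largest of them as $r$.

The Cauchy data of the members at a fixed point form an uncountable subset of $\R^2$, which has only countably many isolated points. We can therefore choose members $u_-\prec u_0\prec u_+$, and distinct members $u_n\ne u_0$ which converge to $u_0$ in $C^1_{\rm loc}(S)$.

Let $U_x^+,M_x^+$ be the objects of Lemma \ref{lem:weyl} for $r=u_+$. Let $U_x^-$ and $M_x^-(z)=(U_x^-)'(x;z)$ be their analogues on $(a,x]$ for $r=u_-$. By reflection of the variable, Lemma \ref{lem:bdry} applies to the Pick function $-M_x^-$. By reflection and complex conjugation, Lemma \ref{lem:back}(b) holds for $M^-$ when $x_1<x$, still with $\im u'>0$, the conclusion being now for $z$ below the real axis.

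We call $x$ \emph{reflectionless} if there is a holomorphic function with values in $\HH$, on a disc centered on $\R$, which equals $M_x^+$ above the real axis and $M_x^-$ below it.

\begin{lemma}\label{lem:parabola}
A point $x$ is reflectionless if and only if there are $k,\gamma\in\R$ and $C>0$ such that
\begin{equation}\label{eq:parabola}
M_x^\pm(z)=k\mp C\sqrt{\gamma-z},\qquad z\notin\R.
\end{equation}
\end{lemma}

\begin{proof}
The condition is clearly sufficient. Conversely, put $A=M_x^+$ and $B=-M_x^-$. On some real interval, $A$ and $B$ continue holomorphically from $\HH$ and satisfy $A=-\overline B\in\HH$. Let $(\gamma,\delta)$ be a maximal such interval. Since $A$ is real on $(-\infty,u_+(x))$, the number $\gamma$ is finite.

We claim that $\im A$ tends to $0$ at any finite endpoint $s$ of this interval. On the interval we have $\re A=-\re B$, so $A$ and $B$ are bounded near $s$ by Lemma \ref{lem:bdry}(a). If the claim failed, $A$ and $B$ would have limits in $\HH$ along a sequence tending to $s$, and we may move this sequence slightly into $\HH$. By Lemma \ref{lem:bdry}(b), both functions would continue across $s$. The relation $A=-\overline B\in\HH$ would persist by analyticity, contrary to maximality.

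Since $e^s\im A(s)$ is positive and nondecreasing on $(\gamma,\delta)$, the claim forces $\delta=\infty$. The claim at $\gamma$, together with the monotonicity in Lemma \ref{lem:bdry}(a), shows that $\im A(s+i\varepsilon)$ and $\im B(s+i\varepsilon)$ tend to $0$ locally uniformly in $s\le\gamma$. Hence $A$ and $B$ continue across $(-\infty,\gamma)$ with real values. Their imaginary parts are locally bounded and have the same boundary values on all of $\R$. Consequently $A-B=2k+\lambda z$ with $k,\lambda$ real.

The Pick function $\Delta=A+B$ is strictly increasing on $(-\infty,\gamma)$. Let it be negative on $(-\infty,\sigma)$ and positive on $(\sigma,\gamma)$, where $-\infty\le\sigma\le\gamma$. The bounded harmonic function $\arg\Delta$ has boundary values $\pi$, $0$ and $\pi/2$ on $(-\infty,\sigma)$, $(\sigma,\gamma)$ and $(\gamma,\infty)$. These values determine it, so for some $C>0$
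\[
\Delta(z)=2C\,\frac{z-\sigma}{\sqrt{\gamma-z}},
\]
where the factor $z-\sigma$ is omitted if $\sigma=-\infty$. As $\Delta(s)=2i\im A(s)\to0$ when $s\downarrow\gamma$, we must have $\sigma=\gamma$. Thus $\Delta=-2C\sqrt{\gamma-z}$. Finally $\lambda=0$, since otherwise $A$ or $B$ would have negative imaginary part near $i\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
\emph{Step 1: there is a reflectionless point.} Choose $x_-<x_+$ with $u_0(x_\pm)<u_\pm(x_\pm)$. For $n=0$ and for all large $n$, we have $u_n<u_+$ on $[x_+,b)$ and $u_n<u_-$ on $(a,x_-]$. By (iii) and Lemma \ref{lem:weyl}(a), these solutions satisfy
\begin{equation}\label{eq:bc}
u'(x_+)=M^+_{x_+}(u(x_+)),\qquad u'(x_-)=M^-_{x_-}(u(x_-)).
\end{equation}
The same uniqueness statement shows that the zero of $u_n-u_0$ lies in $(x_-,x_+)$.

Put $\zeta_n=u_n(x_+)$. For $\zeta$ in a small disc around $\zeta_0$, let $u(\cdot;\zeta)$ be the solution on $[x_-,x_+]$ with data $(\zeta,M^+_{x_+}(\zeta))$ at $x_+$. Then $u(\cdot;\zeta_n)=u_n$. By the identity theorem, every $u(\cdot;\zeta)$ satisfies \eqref{eq:bc}.

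The quotients $(u_n-u_0)/(\zeta_n-\zeta_0)$ are increasing, equal to $1$ at $x_+$ and negative at $x_-$. They converge in $C^1_{\rm loc}(S)$ to a nonzero solution $\eta$ of $\eta''+2u_0'\eta'+\eta=0$, which equals $\partial_\zeta u(\cdot;\zeta_0)$ on $[x_-,x_+]$. Since $\eta'\ge0$, a zero of $\eta'$ would be a zero of $\eta''$ and hence of $\eta$, which is impossible. So $\eta'>0$. Differentiating \eqref{eq:bc} shows that $\eta'(x_-)$ is a multiple of $\eta(x_-)$, so $\eta(x_-)<0$.

Let $\zeta^*=\zeta_0+i\varepsilon$ with $\varepsilon>0$ small. Then $\varepsilon^{-1}\im u(\cdot;\zeta^*)$ is $C^1$-close to $\eta$. It therefore has a positive derivative and a zero $x\in(x_-,x_+)$. The function $u(x;\cdot)$ is not constant, since no three of the $u_n$ agree at $x$. Lemma \ref{lem:back}(b), applied on both sides of $x$, shows that $x$ is reflectionless.

\emph{Step 2: the reflectionless points form an open set.} Suppose that \eqref{eq:parabola} holds at $x$. For $\zeta$ near $i$, let $u(\cdot;\zeta)$ now be the solution with data $(\gamma-\zeta^2,k+C\zeta)$ at $x$. Choose new points $x_-<x<x_+$ so close to $x$ that these solutions exist on $[x_-,x_+]$ and have $\im u'>0$ there. Shrinking the neighborhood of $i$, we may assume that $u(x_\pm;\zeta)$ is not real.

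If $\re\zeta<0$, the data lie on the graph of $M_x^+$. If $\re\zeta>0$, they lie on the graph of $M_x^-$. By Lemma \ref{lem:weyl}(c) and the identity theorem, both relations in \eqref{eq:bc} hold for all $\zeta$ near $i$. Since $\partial_\zeta u(x;i)\ne0$, for every $t$ near $x$ the function $u(t;\cdot)$ is nonconstant and takes the real value $\gamma+1$ near $i$. By Lemma \ref{lem:back}(b), $t$ is reflectionless.

\emph{Step 3: identification of $c$.} Let $J$ be a component of the set of reflectionless points, and let $x\in J$. By \eqref{eq:parabola} and Lemma \ref{lem:weyl}(c), all the solutions $u=U_x^+(\cdot;z)$, $z\in\HH$, satisfy
\[
u=Q(t,u'),\qquad Q(t,q)=\alpha_2(t)q^2+\alpha_1(t)q+\alpha_0(t),\qquad t\in J,\ t\ge x,
\]
with $\alpha_2<0$. Distinct solutions therefore have distinct values of $u'(t)$. Interpolating through three of them shows that the $\alpha_j$ are smooth. Differentiating and using \eqref{eq:E}, we get
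\[
q=\partial_tQ+(c-q^2-Q)\,\partial_qQ
\]
for infinitely many $q$, and hence as polynomials in $q$. The coefficients of $q^3$, $q^2$, $q$ and $1$ give in turn
\[
\alpha_2=-1,\qquad\alpha_1=0,\qquad c=\alpha_0-\tfrac12,\qquad\alpha_0'=0.
\]
Thus, for a constant $\gamma$, we have $c=\gamma-\frac12$ and $M_t^\pm(z)=\mp\sqrt{\gamma-z}$ throughout $J$.

\emph{Step 4: $J=S$.} For any solution of \eqref{eq:E},
\begin{equation}\label{eq:energy}
\mathcal E:=e^{2u}(u+u'^2-\gamma)\qquad\text{satisfies}\qquad\mathcal E'=(e^{2u})'\left(c-\gamma+\tfrac12\right).
\end{equation}
Suppose that the right endpoint $x^*$ of $J$ lies in $S$, and take $x\in J$. By Lemma \ref{lem:weyl}(c), the solutions $U_x^+(\cdot;z)$ and $U^-_{x^*}(\cdot;z)$, $z\in\HH$, have $\mathcal E=0$ on $[x,x^*)$, and hence at $x^*$. The map $U_x^+(x^*;\cdot)$ is injective, again by Lemma \ref{lem:weyl}(c). It follows that $M^\pm_{x^*}(z)^2=\gamma-z$ on an open subset of $\HH$, and so on all of $\HH$. The Pick property fixes the signs. Thus $x^*$ is reflectionless, a contradiction. The left endpoint is treated in the same way.

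\emph{Step 5: conclusion.} The members $u_n$ of Step 1 satisfy \eqref{eq:bc}, so they have $\mathcal E=0$. Then $u_n''=-\frac12$ and $u_n=\gamma-(x-m_n)^2/4$. The Wronskian of two distinct such functions does not tend to $0$ at a finite point, so $S=\R$ by (iii).

Let $u$ be any real solution on $\R$ with $\int e^{2u}=1$, and let $\psi=e^u$. Then $\mathcal E=\psi'^2+\psi^2(\log\psi-\gamma)$ is constant. It is nonnegative because $\inf\psi=0$. If it were positive, $|\psi'|$ would be bounded away from zero wherever $\psi$ is small, and $\psi$ would reach zero at a finite point. Hence $\mathcal E=0$ and $u''=-\frac12$, as claimed.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
When $X$ is replaced by $T(X)$, the weight at corresponding points is multiplied by $(T')^2$. A change of parameter leaves it unchanged. This shows that (2) implies (1), with $w=1/(T')^2$. For the converse we take $T'=w^{-1/2}$, and may thus assume that $w\equiv1$ and $\varphi_\theta'>0$.

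Write $g_\theta=g(\cdot;\theta)$ and $u_\theta=\frac12\log g_\theta$. Differentiating $g_\theta\varphi_\theta'=-\partial_\theta F$ in $x$ gives
\[
0=\varphi_\theta''+2u_\theta'\varphi_\theta'+\varphi_\theta=2\,\partial_\theta\left(u_\theta''+u_\theta'^2+u_\theta\right).
\]
So all the $u_\theta$ solve \eqref{eq:E} with the same $c$, and they satisfy (i) and (ii). It is enough to prove (iii) for $\theta$ in some subinterval of $\Theta$, because the last assertion of Theorem \ref{th:rigid} then applies to every $u_\theta$. We treat the endpoint $b$; a second restriction of the interval deals with $a$.

For $s<t$ the ratio $\rho=(g_t/g_s)^{1/2}$ is increasing, and it exceeds $1$ near $b$. Hence the set of $\theta$ with $\int^bdx/g_\theta<\infty$ is an upper interval of $\Theta$. After restriction we may assume that it is empty or is all of $\Theta$. The function $W=[u_t,u_s]$ is positive, and $W'=-e^{u_s+u_t}(u_t-u_s)$ is negative near $b$. So $W$ has a finite limit at $b$. Moreover
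\[
\rho'=W/g_s,\qquad(1/\rho)'=-W/g_t.
\]
If all the integrals diverge, the positivity of $1/\rho$ forces $W\to0$. If all converge, $\rho$ is bounded near $b$. Fix $x_1\in S$. Since likelihood ratios are increasing, there is an $\varepsilon>0$ with $g_\theta\ge\varepsilon g_s$ on $[x_1,b)$ for all $\theta\in[s,t]$. On that interval,
\[
W=\frac12\sqrt{g_sg_t}\int_s^t\frac{-\partial_\theta F}{g_\theta}\,d\theta\le\frac{\rho}{2\varepsilon}\left(F(\cdot;s)-F(\cdot;t)\right),
\]
and the right side tends to $0$ at $b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply the inequality to $\varphi_\theta+\varepsilon k$, with $k'$ continuous and compactly supported. The terms of first order give $\E_\theta[\varphi_\theta k]=\E_\theta[w\varphi_\theta'k']$, that is, $wg\varphi_\theta'=-\partial_\theta F$.

Next let $h$ be a primitive of $|\varphi_\theta'|$. The inequality gives $\Var_\theta[h(X)]\le\Var_\theta[\varphi_\theta(X)]$, while $|h(x)-h(y)|\ge|\varphi_\theta(x)-\varphi_\theta(y)|$ for all $x,y$. So equality holds in the latter, and $\varphi_\theta$ is monotone. As it is centered and nonconstant, $\partial_\theta F$ has no zero in $S$. Therefore $\varphi_\theta'$ has none, $w_\theta=w$, and Theorem \ref{th:gauss} applies.
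\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lsi}]
By a change of variable we may assume that $w\equiv1$. In the Gaussian case the functions $e^{mx/2-m^2/4}$, $m\in\R$, are normalized extremals. For the converse, define $c$ so that $\frac12\log g$ solves \eqref{eq:E}. By Theorem \ref{th:rigid} it suffices to show that the functions $\log y+\frac12\log g$, with $y$ a normalized extremal, form a chain. The Euler--Lagrange equation used below goes back to Rothaus \cite{Ro}, and the monotonicity of extremal functions was studied by Miclo \cite{Mi}. We include the arguments that we need.

Let $H^1$ be the space of $f$ with $f,f'\in L^2(g)$. By \eqref{eq:lsi}, $f^2\log f^2$ is integrable for $f\in H^1$. For an extremal $y$ and $\eta\in H^1$ we may thus differentiate along $y+\varepsilon\eta$, using $y+|\eta|$ for domination. This gives
\begin{equation}\label{eq:EL}
\int gy'\eta'=\int g\,\eta\,y\log y.
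\end{equation}
Hence $(gy')'=-gy\log y$, and $y>0$ by Osgood's theorem. So $\log y+\frac12\log g$ solves \eqref{eq:E} and satisfies (i). Multiplying $\eta$ by a smooth step function in \eqref{eq:EL} shows that $gy'\eta\to0$ at each endpoint. For two extremals we get $g(y_2y_1'-y_1y_2')\to0$, which is (iii).

To prove (ii), let $y_1\ne y_2$ and $g_2=gy_2^2$. Let $f$ be Lipschitz with compactly supported derivative. By \eqref{eq:EL} with $\eta=f^2y_2$, the difference between the two sides of \eqref{eq:lsi} is the same for $fy_2$ under $g$ as for $f$ under $g_2$. Taking $f=1+\varepsilon k$ and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:poinc}
\Var_{g_2}[k]\le\int g_2k'^2.
\end{equation}
This extends to all bounded locally Lipschitz $k$, by freezing $k$ outside large compact intervals.

The ratio $\rho=y_1/y_2$ satisfies $(g_2\rho')'=-g_2\rho\log\rho$, and $g_2\rho'\to0$ at both endpoints. If $I$ is a component of $\{\rho<1\}$ and $k_I=(1-\rho)\mathbb I_I$, then
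\[
\int g_2k_I'^2=\int_Ig_2(1-\rho)(-\rho\log\rho)<\int g_2k_I^2.
\]
If there were two components, a centered combination of the two functions $k_I$ would violate \eqref{eq:poinc}. So $\{\rho<1\}$ is an interval, and by symmetry so is $\{\rho>1\}$. Both are nonempty and the zeros of $\rho-1$ are simple, so there is exactly one zero. The function $g_2\rho'$ is strictly monotone on each side of this zero and vanishes at both endpoints. It therefore has no zero in $S$, which is (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $\phi$ be the standard Gaussian density, $\gamma=-\frac14\log2\pi$ and $P_m(x)=\gamma-(x-m)^2/4$. The derivatives $\phi',\dots,\phi^{(n+1)}$ are linearly independent on $(0,1)$. We can thus choose linearly independent $\chi_1,\dots,\chi_{n+2}\in C_c^\infty(0,1)$ such that the matrix $(\int\phi^{(l)}\chi_j)$, $1\le l\le n+1$, has rank $n+1$. Put $c=\gamma-\frac12+\sum\varepsilon_j\chi_j$.

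For small $\theta$ and $\varepsilon$, let $u$ be the solution of \eqref{eq:E} on $(-\infty,2]$ which equals $P_\theta$ on $(-\infty,0]$. Let $\mathcal E(\theta,\varepsilon)$ be the value of \eqref{eq:energy} at $x=1$. Then
\[
\mathcal E(\theta,0)=0,\qquad\partial_{\varepsilon_j}\mathcal E(\theta,0)=\int\phi'(x-\theta)\chi_j(x)\,dx.
\]
So $\varepsilon\mapsto(\partial_\theta^l\mathcal E(0,\varepsilon))_{0\le l\le n}$ is a submersion at $0$ from $\R^{n+2}$ to $\R^{n+1}$. We fix a small nonzero $\varepsilon$ at which it vanishes, so that $\mathcal E=O(\theta^{n+1})$.

With $m(\theta)=1+2u'(1)$, the Cauchy data of $u$ and $P_{m(\theta)}$ at $1$ differ by $O(\theta^{n+1})$. Using a fixed cutoff on $[1,2]$, join $u$ to $P_{m(\theta)}$ and continue by $P_{m(\theta)}$ on $[2,\infty)$. The resulting function $\hat u$ solves \eqref{eq:E} with $c+R$ in place of $c$, where $R$ is smooth, supported in $[1,2]$ and $O(\theta^{n+1})$.

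Set $g=e^{2\hat u}/Z(\theta)$, with $Z$ the normalizing constant. This family is regular, and $\varphi_\theta'\ge\frac12$ if $\varepsilon$ and $\theta$ are small. Differentiating the equation in $\theta$ gives
\[
(g\varphi_\theta')'+\partial_\theta g=g\left(2\partial_\theta R-\partial_\theta\log Z\right).
\]
The left side has integral zero, so $\partial_\theta\log Z=O(|\theta|^n)$. Integrating from either end, we find $|g\varphi_\theta'+\partial_\theta F|\le O(|\theta|^n)\min(F,1-F)$. The tails are Gaussian, so $\min(F,1-F)/g$ is bounded. Hence $w_\theta=1+O(|\theta|^n)$ uniformly in $x$. Finally, $g(\cdot;0)$ is proportional to $\phi$ on $(-\infty,0]$. If it were Gaussian we would have $\hat u=P_0$ at $\theta=0$, and $c$ would be constant, which it is not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poisson}]
A direct computation gives $w(x)=x$ for Poisson laws. Conversely, let $w$ be free of $\theta$. Put $y_x=w(x)g(x)/g(x-1)$ for $1\le x\le N$, and $y_{N+1}=0$ if $N<\infty$. The $y_x$ are nonnegative and nondecreasing in $\theta$, so they remain bounded as $\theta\downarrow\inf\Theta$. The definition of the weight reads $-\partial_\theta F(x-1)=g(x-1)\partial_\theta y_x$. Taking differences in $x$, dividing by $g(x)$ and integrating in $\theta$, we get
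\begin{equation}\label{eq:rec}
y_1=c_0-\log g(0),\qquad y_{x+1}=w(x)\log y_x-\log g(x)+c_x\quad(1\le x\le N),
\end{equation}
with constants $c_x$. Put $\lambda=y_1$. As $\theta\downarrow\inf\Theta$ we have $g(0)\to1$ and $\lambda\to0$. So $c_0=0$ and $g(0)=e^{-\lambda}$.

Suppose that $y_x=\lambda$ and $g(x-1)=e^{-\lambda}\lambda^{x-1}/(x-1)!$. Then $g(x)=\lambda g(x-1)/w(x)$, and \eqref{eq:rec} gives
\[
y_{x+1}=\lambda+(w(x)-x)\log\lambda+\kappa
\]
for a constant $\kappa$. This function is not identically zero, so $x<N$. It is positive and bounded as $\lambda\to0$, so $w(x)=x$ and $\kappa\ge0$. If $\kappa>0$, then \eqref{eq:rec} and $g(x+1)\to0$ would make $y_{x+2}$ unbounded. Hence $y_{x+1}=\lambda$ and $g(x)=e^{-\lambda}\lambda^x/x!$, and the result follows by induction.
\end{proof}

\end{document}
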